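# Robustly Optimal Contracts Beyond the First Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hidden-action principal-agent model with finitely many actions and outcomes and limited liability, when the principal knows only the first $d$ moments of each action's reward distribution. Dütting, Roughgarden and Talgam-Cohen proved that for $d=1$ a linear contract is max-min optimal. We solve the problem for every $d$: among deterministic contracts, the positive part of a polynomial of degree at most $d$ is max-min optimal, and such a contract can be computed in polynomial time.

We then ask when the truncation at zero can be dropped. If the moments are consistent with distributions whose likelihood ratios are at most $\kappa^*\approx1.663$, the root of $(\kappa-1)(1+\ln\kappa)=1$ above $1$, then an untruncated polynomial is already optimal. No larger constant works for all $d$. In general, with $n\ge2$ actions, untruncated polynomials lose a factor of at most $n-1$. This is tight for every $d\ge2$ and every set of at least $d+2$ outcomes whose lowest reward is zero.

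## 1 Introduction

**Robust contract design.** A principal pays an agent according to the random outcome of an action that she cannot observe. The best payment rule depends on the distributions that the actions induce, and she seldom knows these exactly. Robust contract theory, following Carroll [2], therefore evaluates a contract by its worst case over everything consistent with her knowledge.

Dütting, Roughgarden and Talgam-Cohen [5] considered a principal who knows the cost and the expected reward of every action. They proved that a *linear* contract, which pays a fixed share of the reward, has the best worst-case payoff.

**Higher moments.** A principal who can estimate a mean can often estimate a variance too. What should she do if she knows $d$ moments?

There is a natural candidate. A linear contract is robust because the mean determines its expected payment, and $d$ moments likewise determine the expected payment of a polynomial of degree $d$. But polynomial contracts can be suboptimal already for $d=2$.

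**Example 1.** The outcomes are $0,1,2,3$. Action 1 costs $0$ and is uniform on $\{0,1\}$. Action 2 costs $5/4$ and yields $2$ surely. Action 3 costs $5/2$ and yields $3$ surely. Two moments determine these distributions, and the welfares are $1/2$, $3/4$ and $1/2$. The contract $\frac54\max\{0,(x-1)(3-x)\}$ earns the principal $3/4$.

A quadratic $q$ that is non-negative on the outcomes satisfies $3q(2)=3q(1)+q(3)-q(0)\le3q(1)+q(3)$. If it implements action 2 and leaves the agent utility $\theta$, then $q(2)=5/4+\theta$, $q(1)\le2\theta$ and $q(3)\le5/2+\theta$. This forces $\theta\ge5/16$. Hence no quadratic contract earns more than $1/2$.

### 1.1 Our Contributions

Throughout, there are finitely many actions and outcomes, the lowest reward is zero, and some action has zero cost. Contracts are deterministic and make non-negative payments.

**Max-min robustness of truncated polynomials.** Our first result extends the robustness theorem of [5] to any number of moments.

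**Theorem (See Section 4).** *If the principal knows $d$ moments, then a contract of the form $\max\{0,p(x)\}$, with $p$ a polynomial of degree at most $d$, maximizes her worst-case expected payoff. Such a contract can be computed in polynomial time. The degree bound cannot be lowered.*

Thus $d+1$ parameters suffice, however many actions and outcomes there are.

**A sharp threshold for untruncated polynomials.** For $d=1$, the theorem of [5] says that truncation is unnecessary. Our second result shows that this remains true for every $d$, provided that outcomes can be sufficiently noisy signals of the action. Let $\kappa^*\approx1.663$ be the unique $\kappa>1$ with
$$(\kappa-1)(1+\ln\kappa)=1.$$

**Theorem (See Section 5).** *Suppose the known moments are consistent with some distributions whose pairwise likelihood ratios are at most $\kappa^*$. Then a polynomial contract of degree at most $d$ is max-min optimal. For every $\kappa>\kappa^*$, the same statement with $\kappa$ in place of $\kappa^*$ fails for some $d$.*

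**Approximation guarantees.** Our third result gives the exact worst-case value of truncation.

**Theorem (See Section 6).** *With $n\ge2$ actions, the best polynomial contract of degree at most $d$ guarantees at least a $1/(n-1)$ fraction of the max-min payoff. This is tight for every $d\ge2$ and every outcome set of size at least $d+2$.*

**Discussion.** With one moment, the adversary can put all probability on the two extreme outcomes, where every contract looks affine. Example 1 shows that no such reduction to polynomials exists for two moments. Instead, we support a contract from *below* at one suitable action and repair limited liability by truncating. For the threshold we support it from *above*, and follow the agent's best response as the supporting polynomial is scaled down. This leads to a differential inequality, which produces the logarithm in $\kappa^*$.

**Organization.** Section 2 sets up the model, and Section 3 develops the basic tools. Sections 4–6 prove the three theorems. Section 7 treats monotone contracts and menus, and Section 8 lists open questions.

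### 1.2 Further Related Work

**Contracts with known means.** The theorem of [5] is surveyed in [4]. It has been extended to several agents [3], and to additional restrictions such as full support [7].

Zuo [9] proves that linear contracts are robustly optimal for vector-valued signals with known mean, assuming a downward-closed effort space and a smooth, strictly convex cost. His proof supports a contract from above by an affine function, a device we also use. One can regard $(x,\dots,x^d)$ as a vector signal, but his assumptions do not cover arbitrary finite action sets, where Example 1 shows that the conclusion fails.

**Higher moments.** Li and Kirshner [8] study salesforce compensation with moment information. Their agent also faces ambiguity, and they concentrate on distribution-free contracts. Our agent, as in [5], knows the distributions.

Closest in form to our first theorem is a result of Carrasco et al. [1] on selling a good to a buyer whose value has $N$ known moments. The optimal transfer there is the non-negative monotone hull of a polynomial of degree $N$. The idea of taking such a hull of a dual polynomial is theirs, and the underlying duality is classical [6]. In our problem the adversary chooses one distribution per action, and thereby influences which action is taken. We know of no earlier counterpart of the threshold $\kappa^*$ or of the ratio $n-1$ for polynomial contracts.

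## 2 The Principal-Agent Model with Moment Information

**The model.** The outcomes are $X=\{x_1,\dots,x_m\}$ with $0=x_1<\dots<x_m$, and each is identified with the principal's reward. Action $i\in[n]$ has cost $c_i\ge0$, and some action has cost zero. We do not impose the non-domination and uniqueness assumptions A1 and A2 of [5].

In a *$d$-moment setting*, where $d\ge1$, the principal knows $X$, the costs, and the first $d$ moments of every action's reward. Let $\mathcal F_i$ be the polytope of distributions on $X$ with the moments of action $i$, which we assume is non-empty. A *profile* is an element $(F_1,\dots,F_n)$ of $\mathcal F_1\times\dots\times\mathcal F_n$. Write $R_i$ for the expected reward of action $i$, and $W_i=R_i-c_i$ for its welfare.

**Contracts.** A contract is a function $t:X\to\mathbb R_{\ge0}$. Given a profile, the agent chooses an action maximizing his utility $\mathbb E_{F_i}[t]-c_i$, with ties broken in the principal's favor. The zero-cost action makes this maximum non-negative. If he chooses $i$ and has utility $\theta$, the principal's payoff is $W_i-\theta$.

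Let $V(t)$ be the infimum of her payoff over all profiles, and let $OPT=\sup_tV(t)$.

**Polynomial and truncated contracts.** "Polynomial" always means a polynomial of degree at most $d$, and inequalities between functions are required only on $X$. A polynomial $p$ has the same expectation under every distribution in $\mathcal F_i$. We denote it by $p[i]$.

A *polynomial contract* is a polynomial $q\ge0$. A *truncated polynomial contract* is $p^+=\max\{0,p\}$ for an arbitrary polynomial $p$.

Let $POLY$ be the maximum of $V(q)$ over polynomial contracts. It is attained by the best of $n$ linear programs, where the $k$th maximizes $R_k-q[k]$ subject to $q\ge0$ and $q[k]-c_k\ge q[i]-c_i$ for all $i$. The zero contract shows that $POLY\ge0$.

## 3 Properties of Worst-Case Payoffs

For a contract $t$, let
$$L_i(t)=\min_{F\in\mathcal F_i}\mathbb E_F[t],\qquad U_i(t)=\max_{F\in\mathcal F_i}\mathbb E_F[t].$$
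The agent's utility from action $i$ ranges between $\ell_i=L_i(t)-c_i$ and $h_i=U_i(t)-c_i$. Both displayed problems are feasible and bounded linear programs, so duality gives the following.

**Observation 1.** *For every contract $t$ and action $i$, there are polynomials $p\le t\le q$ with $p[i]=L_i(t)$ and $q[i]=U_i(t)$.*

The next lemma expresses the worst-case payoff through these ranges.

**Lemma 1.** *We have $V(t)\ge v$ if and only if there are an action $j$ and a number $u$ such that*
$$\ell_j\ge u,\qquad h_j\le W_j-v,\qquad h_i\le\max\{u,\,W_i-v\}\ \text{ for all }i.\tag{1}$$
*Moreover, if $V(t)\ge v$, they can be chosen with $u=\ell_j\ge0$.*

*Proof.* Suppose (1) holds. Fix a profile, and let $\theta\ge u$ be the agent's maximum utility. If $\theta=u$, then $j$ is a best response, so the payoff is at least $W_j-\theta\ge W_j-h_j\ge v$. If $\theta>u$, the chosen action $i$ has $h_i\ge\theta>u$. Then $\theta\le h_i\le W_i-v$, and the payoff is again at least $v$.

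Conversely, suppose $V(t)\ge v$. Let $u=\max_i\ell_i\ge0$, and let $j$ have the highest welfare among the maximizers. If $h_i>u$, take a profile that maximizes the payment for $i$ and minimizes all other payments. Then $i$ is the unique best response, so $W_i-h_i\ge v$.

This proves the third condition, and also the second when $h_j>u$. If $h_j=u$, take a profile that minimizes every payment. Its payoff is $W_j-u$, so $W_j-h_j\ge v$. ∎

We will also need to scale polynomial contracts down.

**Lemma 2.** *Let $q$ be a polynomial contract, $\theta\ge0$, and $S\subseteq[n]$. Suppose that $q[i]\le c_i+\theta$ for all $i\notin S$, and $q[j]\ge c_j+\theta$ for some $j\in S$. Then $POLY\ge\min_{k\in S}W_k-\theta$.*

*Proof.* The continuous function $\alpha\mapsto\max_{k\in S}(\alpha q[k]-c_k)$ is at most $0$ at $\alpha=0$ and at least $\theta$ at $\alpha=1$. Choose $\alpha\in[0,1]$ where it equals $\theta$. Under $\alpha q$, actions outside $S$ give utility at most $\theta$. So some action in $S$ is a best response with utility $\theta$. ∎

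## 4 Robust Optimality of Truncated Polynomial Contracts

**Theorem 1 (Robust optimality).** *In every $d$-moment setting there is a polynomial $p$ of degree at most $d$ with $V(p^+)=OPT$. It can be found by solving at most $n^2$ linear programs of polynomial size, and hence in polynomial time for rational input.*

**Proposition 1.** *For every $d\ge1$ and every outcome set with $m\ge2d+1$, there is a two-action setting in which no truncated polynomial of degree less than $d$ attains $OPT$.*

### 4.1 Main Lemma for Robust Optimality

**Lemma 3.** *For every contract $t$ there is a polynomial $p\le t$ such that every $t'$ with $p^+\le t'\le t$ satisfies $V(t')\ge V(t)$. In particular, $V(p^+)\ge V(t)$.*

*Proof.* Take $(j,u)$ from Lemma 1 for $v=V(t)$, and take $p\le t$ with $p[j]=L_j(t)$. Since $t\ge0$, we have $p^+\le t$. If $p^+\le t'\le t$, then $L_j(t')\ge p[j]=L_j(t)$ and $U_i(t')\le U_i(t)$ for all $i$. So $t'$ satisfies (1) with the same $j$, $u$ and $v$. ∎

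### 4.2 Proof of Theorem 1

Lemma 3 shows that truncated polynomials approach $OPT$. To attain it, order the actions by decreasing welfare. For each non-empty initial segment $H$ of this order and each $j\in H$, consider the following linear program. Its variables are $u$, $v$ and the coefficients of polynomials $p,q_1,\dots,q_n$.
$$\begin{aligned}\max\quad&v\\ \text{s.t.}\quad&p[j]\ge c_j+u,\\&q_i\ge p,\quad q_i\ge0&&\forall i\in[n],\\&q_i[i]\le R_i-v&&\forall i\in H,\\&q_i[i]\le c_i+u&&\forall i\notin H.\end{aligned}$$

At a feasible point, $L_j(p^+)\ge p[j]$ and $U_i(p^+)\le q_i[i]$ for all $i$. Lemma 1 then gives $V(p^+)\ge v$. In particular, every feasible program has value at most $OPT\le x_m$, and so attains its value.

Conversely, take any contract $t$. Let $v=V(t)$, let $(j,u)$ satisfy (1), and put $H=\{i:W_i-v\ge u\}$. This is an initial segment, and it contains $j$ because $W_j-v\ge h_j\ge u$. Choose $p\le t$ with $p[j]=L_j(t)$, and $q_i\ge t$ with $q_i[i]=U_i(t)$. By (1), this is a feasible point of value $V(t)$.

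Hence the best of the programs has value $OPT$, and its solution gives the required $p$. ∎

### 4.3 Proof of Proposition 1

Let $F_2$ be uniform on $X$, let $G$ be uniform on $\{x_1,\dots,x_d\}$, and let $F_1=(F_2+G)/2$. The two actions have the moments of $F_1$ and $F_2$. Their costs are $0$ and $c$, where $0<2c<R_2-R_1$.

Let $q$ be the positive multiple of $\prod_{k\le d}(x-x_k)$ with $q[2]=2c$. Then $q\ge0$ and $q[1]=c$, so $V(q)=R_2-2c$.

Suppose $V(t)\ge R_2-2c$. For any $F\in\mathcal F_2$, consider the profile $((F+G)/2,F)$. The payoff exceeds $R_1$, so the agent chooses action 2 and $\mathbb E_F[t]\le2c$. His incentive constraint reads $\mathbb E_F[t]\ge2c+\mathbb E_G[t]$. Thus $t$ vanishes on $x_1,\dots,x_d$, and $\mathbb E_F[t]=2c$ throughout $\mathcal F_2$.

Take $p\le t$ with $p[2]=2c$. Since $F_2$ has full support, $t=p$ on $X$, and therefore $t=q$. So $q$ is the unique optimal contract. It is positive on $m-d\ge d+1$ outcomes, and no polynomial of lower degree agrees with it on all of them. ∎

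## 5 A Sharp Threshold for Polynomial Contracts

Call a setting *$\kappa$-bounded* if some profile satisfies $F_i(x)\le\kappa F_k(x)$ for all $i$, $k$ and $x$. Only one such profile is required, and the worst case is still taken over all profiles. In a $\kappa$-bounded setting,
$$q[i]\le\kappa\,q[k]\qquad\text{for all polynomials }q\ge0\text{ and all actions }i,k.\tag{2}$$

**Theorem 2.** *In every $\kappa^*$-bounded $d$-moment setting, $POLY=OPT$.*

**Theorem 3.** *For every $\kappa>\kappa^*$, there are a number $d$ and a $\kappa$-bounded $d$-moment setting in which $POLY<OPT$.*

### 5.1 Proof of Theorem 2

We first find a single polynomial that nearly supports a contract from above at every action.

**Lemma 4.** *In a $\kappa$-bounded setting, let $t$ be a contract, let $j$ be an action, and let $\Delta=U_j(t)-L_j(t)$. There is a polynomial $q\ge t$ such that*
$$U_i(t)\le q[i]\le U_i(t)+(\kappa-1)\Delta\qquad\text{for all }i.$$

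*Proof.* Take $p\le t$ with $p[j]=L_j(t)$, and put $g_i=U_i(t)-p[i]\ge0$. Then $g_j=\Delta$. Let $k$ minimize $g_k$, and take $q\ge t$ with $q[k]=U_k(t)$. The lower bound is immediate. Applying (2) to $q-p$ gives
$$q[i]-U_i(t)=(q-p)[i]-g_i\le\kappa g_k-g_k\le(\kappa-1)\Delta.\qquad∎$$

*Proof of Theorem 2.* Write $\kappa=\kappa^*$. Fix a contract $t$, let $v=V(t)$, and take $(j,u)$ from Lemma 1 with $u=\ell_j\ge0$. Put $\Delta=h_j-u$ and $\eta=(\kappa-1)\Delta$, and let $q$ be given by Lemma 4. We show that some non-negative multiple of $q$ guarantees $v$.

If $\Delta=0$, then $q[i]=U_i(t)$ for all $i$. So $q$ earns what $t$ earns on a profile that maximizes every payment, which is at least $v$.

Now let $\Delta>0$, so that $q[j]\ge U_j(t)>0$. With $Q=\max_iq[i]$, inequality (2) gives $0<Q/\kappa\le q[i]\le Q$ for all $i$. For $\theta\in[u,u+\Delta]$, define
$$\alpha(\theta)=\min_i\frac{c_i+\theta}{q[i]}.$$
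Under the contract $\alpha(\theta)q$, the agent's maximum utility is $\theta$, and his best responses are exactly the minimizers. We are done if, for some $\theta$, some minimizer $i$ has $W_i-\theta\ge v$. Assume for contradiction that this never happens.

Then every minimizer $i$ at $\theta$ has $W_i-v<\theta$, so $h_i\le\theta$ by (1). Hence $c_i+\theta\ge U_i(t)\ge q[i]-\eta$, that is,
$$1-\alpha(\theta)\le\frac{\eta}{q[i]}.\tag{3}$$

Let $z(\tau)=1-\alpha(u+\Delta-\tau)$ for $\tau\in[0,\Delta]$. This function is continuous and piecewise linear. On each piece its slope is $1/q[i]$ for a minimizer $i$. By (3),
$$z\le\frac{\kappa\eta}{Q}\ \text{ everywhere},\qquad z'\ge\max\Big\{\frac1Q,\frac z\eta\Big\}\ \text{ away from breakpoints}.\tag{4}$$

At $\theta=u+\Delta=h_j$, action $j$ has ratio $U_j(t)/q[j]\le1$. It also has $W_j-\theta\ge v$, so it is not a minimizer. Therefore $z(0)>0$.

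By the definition of $\kappa^*$, we have $\Delta=\eta(1+\ln\kappa)$. The bound $z'\ge1/Q$ on $[0,\eta]$ gives $z(\eta)>\eta/Q$. The bound $z'\ge z/\eta$ on $[\eta,\Delta]$ then gives
$$z(\Delta)\ge z(\eta)\,e^{(\Delta-\eta)/\eta}=\kappa\,z(\eta)>\frac{\kappa\eta}{Q}.$$
This contradicts (4). ∎

### 5.2 Proof of Theorem 3

We arrange the actions in levels $0,1,\dots,M$. Under any polynomial contract, a mixture of the actions on level $r+1$ will imitate each action on level $r$. A suitable non-polynomial contract will escape this imitation.

**Parameters.** For an integer $M\ge2$, let $\lambda=\kappa^{1/(M+1)}>1$. As $M\to\infty$, we have $(M-1)(1-1/\lambda)\to\ln\kappa$. Since $\kappa>\kappa^*$, we can fix $M$ with
$$(\kappa-1)\big(1+(M-1)(1-1/\lambda)\big)>1.\tag{5}$$

For an integer $N\ge3$, let $\kappa'=\kappa-(\kappa-1)/N$, and define
$$\sigma_0=\lambda\kappa'-1,\qquad\sigma_r=\lambda\kappa'-\kappa\quad(1\le r<M),\qquad b_r=\frac{\sigma_r+1-\lambda}{\lambda}\quad(0\le r<M).$$
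As $N\to\infty$, we have $b_0\to\kappa-1$ and $b_r\to(\kappa-1)(1-1/\lambda)$ for $r\ge1$. By (5), we can fix $N$ so that all $b_r$ are positive and their sum exceeds $1$. All $\sigma_r$ are then positive too. Choose $e_r\in(0,b_r)$ with $\sum_{r<M}e_r=1$.

Starting from a number $a_M>0$, define $a_r=\lambda a_{r+1}+\sigma_r$ for $r<M$. Because $\lambda^M<\kappa$, we can fix $a_M$ so large that $a_M<\dots<a_0\le\kappa a_M$. Finally, let
$$\theta_M=a_M+1,\qquad\theta_r=\theta_{r+1}+e_r\quad(r<M),\qquad\gamma_r=a_r+1-\theta_r\quad(r\le M).$$
Then $\theta_0=\theta_M+1$ and $\gamma_M=0$. For $r<M$, the choice $e_r<b_r$ gives
$$\lambda(\gamma_{r+1}+\theta_r)=\lambda(a_{r+1}+1+e_r)<a_r+1=\gamma_r+\theta_r.\tag{6}$$
In particular, every $\gamma_r$ is non-negative, by downward induction.

**The setting.** Let $X=\{0,1,\dots,2N\}$ and $d=2N-1$. Put $\omega(x)=\binom{2N}{x}$ and $D(x)=(-1)^x\omega(x)$. The signed measure $D$ annihilates all polynomials, since it computes a finite difference of order $2N$. The Vandermonde matrix has rank $2N$, so only multiples of $D$ do so.

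Level $0$ has one action. Each level $r\ge1$ has $N$ actions $(r,y)$, one for each odd $y\in X$. For a small $\delta>0$, an action on level $r$ costs $\delta\gamma_r$. Its moments are those of a reference distribution $F$, given by $F(x)=\delta\,\omega(x)f(x)$ for $0<x<2N$, where:

- $f(2)=a_r$, and $f(x)=0$ for even $x$ with $4\le x\le2N-2$;
- on level $0$, $f(x)=1$ for all odd $x$;
- for action $(r,y)$, $f(y)=1$ and $f(x)=\kappa$ for all other odd $x$.

The masses $F(0)$ and $F(2N)$ are chosen so that the total mass is $1$ and the mean is $N+\delta(a_r+1)$ if $r<M$, or $N-\delta$ if $r=M$. Both masses tend to $1/2$ as $\delta\to0$. So for small $\delta$ these are probability distributions, and they show that the setting is $\kappa$-bounded. Every action on a level $r<M$ has welfare $N+\delta\theta_r$.

**Claim 1.** $OPT\ge N$.

*Proof.* Let $t$ pay $1/\omega(2)$ for outcome $2$ and nothing otherwise. Every distribution with the moments of $F$ has the form $F+s\delta D$. Non-negativity at outcome $4$ forces $s\ge0$, and non-negativity at an odd outcome with $f=1$ forces $s\le1$. So on level $r$ the expected payment lies in $[\delta a_r,\delta(a_r+1)]$, and the agent's utility lies in $[\delta(\theta_r-1),\delta\theta_r]$.

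Let $j$ be the action on level $0$, let $u=\delta\theta_M$, and let $v=N$. Then $\ell_j\ge u$. Actions on level $M$ have $h_i\le u$, and all other actions have $h_i\le W_i-v$. Lemma 1 gives $V(t)\ge N$. ∎

**Claim 2.** *For small $\delta$, $POLY<N$.*

*Proof.* Let $F$ be the reference distribution of an action on level $r<M$. Let $\bar F$ be the average of the reference distributions on level $r+1$. We check that
$$F\le\lambda\bar F+\delta\sigma_rD.\tag{7}$$

- At outcome $2$, this is the identity $a_r=\lambda a_{r+1}+\sigma_r$.
- At an odd outcome $x$, the right side divided by $\delta\omega(x)$ is $\lambda\kappa'-\sigma_r$. This equals $1$ if $r=0$ and $\kappa$ otherwise.
- At the other even outcomes strictly between $0$ and $2N$, the left side is zero and the right side is positive.
- At $0$ and $2N$, the two sides tend to $1/2$ and $\lambda/2$ as $\delta\to0$.

By (7), every polynomial contract $q$ satisfies $\mathbb E_F[q]\le\lambda\,\mathbb E_{\bar F}[q]$.

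Suppose $V(q)\ge N$. Let the agent choose an action on level $r$ and receive utility $\delta\theta$. Level $M$ has expected reward below $N$, so $r<M$. The payoff is $N+\delta\theta_r-\delta\theta$, so $\theta\le\theta_r$.

No action on level $r+1$ gives the agent more than $\delta\theta$. Hence $\mathbb E_F[q]\le\lambda\,\mathbb E_{\bar F}[q]$ yields $\gamma_r+\theta\le\lambda(\gamma_{r+1}+\theta)$. Since $\lambda>1$, this remains true when $\theta$ is increased to $\theta_r$, contradicting (6). As $POLY$ is attained, $POLY<N$. ∎

Claims 1 and 2 prove Theorem 3. ∎

## 6 Approximation Guarantees of Polynomial Contracts

If $m\le d+1$, every contract is a polynomial contract by interpolation. If $d=1$, then $POLY=OPT$ by [5]. The next pair of results gives the exact worst-case ratio in all remaining cases.

**Theorem 4.** *In every $d$-moment setting with $n\ge2$ actions, $OPT\le(n-1)\,POLY$. In particular, polynomial contracts are max-min optimal when $n=2$.*

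**Theorem 5.** *Let $d\ge2$ and $n\ge2$, and fix any outcome set $X$ with $m\ge d+2$. The supremum of $OPT/POLY$ over $d$-moment settings on $X$ with $n$ actions and $POLY>0$ is $n-1$.*

**Proof of upper bound.** The first step is the welfare-increment argument behind the factor $n$ for linear contracts in [5]. The second step uses a supporting polynomial to save one increment.

*Proof of Theorem 4.* Write $P=POLY$. For $0\le\theta<\max_kW_k$, apply Lemma 2 with $q(x)=x$ and $S=\{k:W_k>\theta\}$. It shows that the smallest welfare above $\theta$ is at most $\theta+P$. So if we list $0$ and the distinct positive welfares in increasing order, consecutive entries differ by at most $P$.

Since $OPT\le\max_kW_k$, we are done if there are at most $n-1$ distinct positive welfares. Otherwise, index the actions so that $0<W_1<\dots<W_n$. Then $W_1\le P$ and $W_n-W_2\le(n-2)P$.

Fix a contract $t$, let $v=V(t)$, and take $(j,u)$ from Lemma 1 with $u=\ell_j\ge0$. If $j=1$ or $h_1>u$, then (1) gives $v\le W_1-h_1\le W_1\le P$.

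Otherwise, take a polynomial $q\ge t$ with $q[1]=U_1(t)$. Then $q[1]\le c_1+u$ and $q[j]\ge c_j+u$. Lemma 2 with $S=\{2,\dots,n\}$ gives $P\ge W_2-u$. Hence
$$v\le W_j-h_j\le W_n-u=(W_n-W_2)+(W_2-u)\le(n-1)P.\qquad∎$$

**Proof of lower bound.** We use the rewards and costs of the lower bound for linear contracts in [5] for $n-1$ of the actions. The highest of these reveals itself through a rare outcome. One further action prevents polynomials from paying much for that outcome.

*Proof of Theorem 5.* The case $n=2$ follows from Theorem 4, so let $k=n-1\ge2$. Rescale so that $x_m=1$, and put
$$b=x_{m-1},\qquad B=\{x_{m-2},x_{m-4},\dots,x_{m-2\lfloor d/2\rfloor}\}.$$
The divided difference on the $d+2$ points $0,x_{m-d},\dots,x_m$ annihilates every polynomial, and its coefficients are non-zero and alternate in sign. The points whose sign is opposite to that of $b$ lie in $B\cup\{0,1\}$. So there is a constant $C$, depending only on $X$ and $d$, such that every polynomial contract satisfies
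$$q(b)\le C\sum_{x\in B\cup\{0,1\}}q(x).\tag{8}$$

Fix $\epsilon\in(0,1)$ and let $\gamma=\epsilon^{k-1}$. For $i\in[k]$, let $\rho_i=\epsilon^{k-i}$ and $c_i=\rho_i-\gamma\,(i-\epsilon(i-1))$. Then $c_1=0$, and for $2\le i\le k$,
$$c_i-c_{i-1}=(1-\epsilon^{i-1})(\rho_i-\rho_{i-1}).\tag{9}$$
For a small $\delta>0$, the actions have the moments of the following distributions.

- Action $i<k$ yields $1$ with probability $\rho_i$, and $0$ otherwise.
- Action $k$ yields $b$ with probability $\delta$, and $1$ otherwise.
- Action $n$ is uniform on $B$, and its cost is $c_n=R_n$.

*The value of $OPT$.* The polynomials $x(1-x)$, $(x-b)(x-1)$ and $\prod_{z\in B}(x-z)^2$ have degree at most $d$ and are non-negative on $X$. They vanish exactly on $\{0,1\}$, $\{b,1\}$ and $B$, respectively. So the moments confine each action to the support listed above. In every profile, therefore, action $k$ yields $b$ with probability $\delta$, and no other action yields $b$.

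Pay $c_k/\delta$ for $b$ and nothing otherwise. Then $k$ is a best response with utility zero, so
$$OPT\ge W_k\ge\gamma\,(k-\epsilon(k-1))-\delta.$$

*The value of $POLY$.* The zero contract earns $\gamma>0$. Let $q$ be an optimal polynomial contract, and let the agent choose action $i$ with utility $\theta$. Since $W_i-\theta>0$ and $W_n=0$, we have $i\le k$ and $\theta<1$. All costs are at most $1$, so every action has expected payment at most $2$.

Applied to actions $1$ and $n$, this bounds $q$ on $B\cup\{0,1\}$ independently of $\delta$. By (8), $q(b)=O(1)$, where implicit constants may depend on $X,d,n,\epsilon$ but not on $\delta$. With $\beta=q(1)-q(0)$, it follows that
$$q[r]=q(0)+\beta\rho_r\quad(r<k),\qquad q[k]\le q(0)+\beta\rho_k+O(\delta).$$

If $i=1$, the payoff is at most $R_1=\gamma$. If $i\ge2$, the agent's incentive constraint gives $q[i]-q[i-1]\ge c_i-c_{i-1}$. By (9), this implies $\beta\ge1-\epsilon^{i-1}-O(\delta)$. Using the same constraint again,
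$$q[i]\ge\beta\rho_{i-1}+c_i-c_{i-1}\ge(1-\epsilon^{i-1})\rho_i-O(\delta).$$
Since $R_i\le\rho_i$, the payoff is at most $\epsilon^{i-1}\rho_i+O(\delta)=\gamma+O(\delta)$.

Letting $\delta\to0$ and then $\epsilon\to0$ shows that the supremum of $OPT/POLY$ is at least $k=n-1$. Theorem 4 gives the matching upper bound. ∎

## 7 Monotone Contracts and Menus

A truncated polynomial need not be monotone. If monotonicity is required, Lemma 3 still gives a description with $d+1$ parameters, by the same hull that appears in [1].

**Corollary 1.** *For every nondecreasing contract $t$, there is a polynomial $p$ such that the nondecreasing contract $t'(x)=\max\{p^+(y):y\in X,\ y\le x\}$ satisfies $t'\le t$ and $V(t')\ge V(t)$.*

*Proof.* Take $p$ from Lemma 3. Since $p^+\le t$ and $t$ is nondecreasing, $p^+\le t'\le t$. ∎

With known means and variances, such a contract consists of a flat floor, a quadratic incentive zone and a flat cap, some of which may be absent.

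Since the agent knows the distributions, the principal might instead let him choose a contract from a menu, with ties again broken in her favor. This does not improve her guarantee.

**Proposition 2.** *No finite menu of deterministic contracts has worst-case payoff greater than $OPT$.*

*Proof.* Under a menu $\mathcal M$, an action with distribution $F$ is paid $T(F)=\max_{t\in\mathcal M}\mathbb E_F[t]$. Define $\ell_i$ and $h_i$ as the minimum and maximum of $T(F)-c_i$ over $\mathcal F_i$. The proof of Lemma 1 applies unchanged, so a menu that guarantees $v$ satisfies (1) for some $(j,u)$.

By the minimax theorem, some convex combination $\bar t$ of the contracts in $\mathcal M$ has $L_j(\bar t)=\min_{F\in\mathcal F_j}T(F)$. Also, $\mathbb E_F[\bar t]\le T(F)$ for every $F$. Hence the single contract $\bar t$ satisfies (1), and $V(\bar t)\ge v$. ∎

## 8 Conclusion

Simple contracts remain max-min optimal when the principal knows more than the mean: each additional moment requires at most one more parameter. Truncation at zero is unnecessary in $\kappa^*$-bounded settings, but in general it can be worth a factor approaching $n-1$.

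Two questions remain open. Our construction for Theorem 3 lets $d$ grow as $\kappa$ approaches $\kappa^*$, so the threshold for a fixed $d$, such as $d=2$, may be larger. We have also not treated a principal who draws her contract at random after the distributions are fixed.
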